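\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Non-linear approximation of Sobolev functions by shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximation of the unit ball of the Sobolev space $W^s(L_q)$ in dimension $d\ge2$ by networks with one hidden layer of $n$ ReLU$^k$ neurons and unrestricted weights. We determine the order of the error in $L_p$ for all $2\le p\le\infty$, all $1\le q\le\infty$, and all $s$ for which the embedding is compact. This includes the non-linear regime $q<p$, posed as an open problem by Mao, Siegel and Xu. Our bounds match up to constants, apart from logarithmic factors when $p=\infty$ and at no more than three values of $s$. For $q<2$ the networks are always polynomially worse than wavelets and deep networks.
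\end{abstract}

\section{Introduction}

A standard explanation for the advantage of neural networks over linear methods is spatial adaptivity: a network can spend its parameters where the target is rough. For deep ReLU networks this is a theorem \cite{Suz19}. On Sobolev and Besov classes they match non-linear wavelet approximation, up to logarithms. For networks with one hidden layer and more than one input, the corresponding question has remained open, and Mao, Siegel and Xu \cite{MSX24} describe it as very difficult. We answer it for every norm between $L_2$ and $L_\infty$.

Take for instance the functions on the disc whose derivatives up to order two are bounded in $L_1$, and measure the error in $L_2$. The best $n$-dimensional linear space has error of order $n^{-1/2}$, and $n$ adaptively chosen wavelets have error of order $n^{-1}$ (see \cite{DeV98} for background). It turns out that $n$ ReLU neurons in one layer have error of order $n^{-3/4}$.

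The reason is that a neuron is non-linear along an entire hyperplane. Consider a function living on a needle of length $1$ and thickness $1/m$, which oscillates $m$ times along the needle. It is made of about $m$ wavelets. We prove that it needs about $m^d$ neurons, as many as a function which oscillates at that frequency on the whole domain.

\subsection{Neural networks with one hidden layer}

Fix integers $d\ge2$ and $k\ge1$, let $\Omega$ be the open unit ball of $\R^d$, and put $\sigma(u)=\max(u,0)^k$. The networks of width $n$ form the set
\[
\Sigma_n=\Big\{\sum_{i=1}^n a_i\sigma(w_i\cdot x+b_i):\ a_i,b_i\in\R,\ w_i\in\R^d\Big\}.
\]
Write $\dist_p$ for distance in $L_p(\Omega)$. Our subject is the quantity
\[
E_n=\sup\big\{\dist_p(f,\Sigma_n):\ \|f\|_{W^s(L_q(\Omega))}\le1\big\}.
\]

The bound $E_n\lesssim n^{-s/d}$ was proved for $s\le k+(d+1)/2$ and $p=q=2$ in \cite{DOP97,Pet98}. After work on $q=\infty$ \cite{Bac17,YZ24}, it was extended in \cite{MSX24} to $q\ge\max(p,2)$, for the same range of $s$. That paper also obtains it for $2\le q<p$ at the single value $s=k+(d+1)/2$. The general lower bound recorded there is $(n\log n)^{-s/d}$, and the whole range $q<2$ is left open. More recently, He and Tian \cite{HT26} proved Sobolev embeddings and sampling bounds for ridge integrals with densities in $L_q$. Liu, Mao and Xu \cite{LMX26} proved lower bounds in terms of the configuration of the hidden parameters. We know of no earlier determination of the rate on the range $q<2$.

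\subsection{Main results}

Throughout, $2\le p\le\infty$ and $1\le q\le\infty$. We put
\[
\tau=\Big(\frac1q-\frac12\Big)_+,\qquad \delta=\Big(\frac1q-\frac1p\Big)_+,
\]
and assume $s>d\delta$, which is the condition for compact embedding in $L_p$. The exponent $\alpha$ below is a piecewise affine function of $s$. We call $s$ \emph{exceptional} if it is one of the break points, of which there are at most three. The first two theorems are special cases of the third.

\subsubsection{Mean-square error}

\begin{theorem}\label{thm:two}
Let $p=2$ and $1\le q\le2$. If $s$ is not exceptional, then $E_n\asymp n^{-\alpha}$, where
\[
\alpha=\min\Big\{k+1,\ \frac{s-(d-1)\tau}{d},\ \frac{s-d\tau}{d-1}\Big\}.
\]
\end{theorem}

Here linear methods have exponent $s/d-\tau$, and wavelets have exponent $s/d$. So one hidden layer closes at most a fraction $1/d$ of the gap between them.

\subsubsection{Uniform error}

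\begin{theorem}\label{thm:infty}
Let $p=\infty$. Up to a power of $\log n$, the order of $E_n$ is $n^{-\alpha}$, where
\[
\alpha=\min\Big\{k+1,\ \frac{s-(d-1)\tau}{d}\Big\}.
\]
\end{theorem}

\subsubsection{The general case}

Define
\[
\beta_0=\max\Big\{\frac{2d}p-1,\ \frac{d-1}{p-1}\Big\},\qquad \beta_1=1+\frac{2(d-1)}p .
\]
We will see that, in $L_p$, a bump of diameter $1/m$ costs $m^{\beta_0}$ neurons and an oscillating needle of thickness $1/m$ costs $m^{\beta_1}$.

\begin{theorem}[Propositions \ref{prop:lower} and \ref{prop:upper}]\label{thm:main}
Put
\begin{equation}\label{eq:alpha}
\alpha=\alpha(s)=\min\Big\{k+1,\ \frac{s-(d-1)\tau}{d},\ \frac{s-(d-1)\delta}{\beta_1},\ \frac{s-d\delta}{\beta_0}\Big\},
\end{equation}
omitting the last term when $p=\infty$. Then for $n\ge2$,
\[
n^{-\alpha}\lesssim E_n\lesssim n^{-\alpha}(\log n)^{\alpha+2}.
\]
If $p<\infty$ and $s$ is not exceptional, then $E_n\asymp n^{-\alpha}$.
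\end{theorem}

In particular, when $q<p<\infty$ the exponent tends to $0$ as $s$ decreases to $d\delta$. Thus the wavelet rate can fail even for $q\ge2$.

\paragraph{Techniques}
For the lower bounds we construct test functions exactly orthogonal to a given network, so the size of the weights plays no role. A stereographic projection turns orthogonality into a vanishing condition at $2n$ points. We impose this condition with a trigonometric polynomial known from subspace methods in signal processing \cite{CHKW24}; a related dimension count gives lower bounds for quadrature \cite{HKNV21}. The difficulty of approximating radial functions by ridge functions in $L_2$ goes back to \cite{Osk97,KLM08}.

The upper bounds use a ridgelet-type decomposition \cite{Can98} and mapping properties of the Radon transform, in the spirit of \cite{OS82,MSX24,HT26}. They also use stratified sampling \cite{Mak96}, its combination with polynomial interpolation \cite{SX24}, and partitions with low crossing number, as in \cite{Mat96,Sie23}.

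\subsection{Extensions and remaining cases}

\subsubsection{Besov spaces}
We use only the embeddings $B^s_{q,1}\subseteq W^s(L_q)\subseteq B^s_{q,\infty}$. So $s$ need not be an integer, and the theorems hold for the unit ball of every $B^s_{q,r}$ with $1\le r\le\infty$.

\subsubsection{Other activation functions}
Suppose an activation is continuous and piecewise linear, with a finite, non-empty set of break points. On $\Omega$, each of its neurons is a combination of boundedly many ReLU neurons, and conversely. The results for $k=1$ therefore apply to it.

\subsubsection{Weaker norms}
We do not determine the rate for $p<2$. Nor do we decide whether the remaining logarithmic factors are needed.

\section{Notation and standard estimates}

Implied constants may depend on $d,k,p,q,s$, on auxiliary exponents, and on fixed auxiliary functions. They never depend on the width $n$ or the frequency $m\ge1$. We write $\br x=(1+|x|^2)^{1/2}$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and call the support of $\hat f$ the \emph{spectrum} of $f$. An estimate containing an exponent $-L$ holds for every $L$.

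We use the standard extension, interpolation and Littlewood--Paley theory of Besov spaces \cite{Tri83}. In particular, if $\|\partial^\mu f\|_q\lesssim Am^{|\mu|}$ for all multi-indices $\mu$, then $\|f\|_{B^s_{q,1}}\lesssim Am^s$.

We need two consequences of stationary phase \cite[Chapter VIII]{Ste93}. First, suppose $\Theta$ is real and smooth, with non-singular Hessian on the support of $a\in C_c^\infty(\R^j)$. Then
\begin{equation}\label{eq:phase}
\Big|\int a(\xi)e^{i(m\Theta(\xi)+\zeta\cdot\xi)}d\xi\Big|\lesssim m^{-j/2},
\end{equation}
uniformly in $\zeta$ and in smooth compact families of pairs $(a,\Theta)$. Second, for $j\ge2$, $\chi\in C_c^\infty(0,\infty)$ and $r\in\R$,
\begin{equation}\label{eq:wave}
\Big|\int_{\R^j}\chi(|\xi|/m)e^{i(x\cdot\xi-r|\xi|)}d\xi\Big|\lesssim m^j\br{mx}^{-(j-1)/2}\br{m(|x|-|r|)}^{-L}.
\end{equation}
The latter follows by inserting the asymptotic expansion of the Fourier transform of the sphere and integrating by parts in $|\xi|$.

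\begin{lemma}\label{lem:sample}
Let $Y$ be a sum of $M$ independent random functions $Y_i$ on $\Omega$, and let $V(x)=\sum_i\Var Y_i(x)$. If $p<\infty$, some outcome satisfies
\[
\|Y-\E Y\|_p\lesssim\|V^{1/2}\|_p+\Big(\sum_i\E\|Y_i\|_p^p\Big)^{1/p}.
\]
Suppose each $Y_i$ is bounded by $w$ and has Lipschitz constant at most $wM'$, with $M'\ge1$. Then some outcome satisfies
\[
\|Y-\E Y\|_\infty\lesssim(\|V^{1/2}\|_\infty+w)\log(2MM').
\]
\end{lemma}
\begin{proof}
For $p<\infty$, integrate Rosenthal's inequality \cite{Ros70} over $\Omega$. For $p=\infty$, apply Bernstein's inequality and a union bound on a net of mesh $1/(MM')$. Passing from the net to $\Omega$ costs $O(w)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is $L_0=L_0(d,k)$ such that $\dist_\infty(f,\Sigma_n)\lesssim n^{-k-1}\|f\|_{C^{L_0}(\frac32\Omega)}$. On the other hand, $\dist_1(x_1^{k+1},\Sigma_n)\gtrsim n^{-k-1}$.
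\end{lemma}
\begin{proof}
Multiply $f$ by a cutoff and expand it in a Fourier series on $[-\pi,\pi]^d$. The real mode of frequency $j\in\Z^d$ is a function of one linear form. Using univariate splines, $n_j=\lfloor cn\br j^{-d-1}\rfloor$ neurons approximate it with error $O(\br j^{k+1}(n_j+1)^{-k-1})$. For large $L_0$, the decay of the coefficients makes these errors sum to the stated bound.

On a line, a network in $\Sigma_n$ is a polynomial of degree at most $k$ on each of at most $n+1$ intervals. On an interval of length $h$, the $L_1$ distance from $x_1^{k+1}$ to such polynomials is $ch^{k+2}$. Sum over the intervals using convexity, and integrate over the lines parallel to the first axis in a cube inside $\Omega$.
\end{proof}

\section{Bumps and needles}

This section proves the lower bound. Let $N$ be the odd member of $\{d+1,d+2\}$, and let $\nu=N-d+1\in\{2,3\}$. Write points of $\R^N$ as $X=(y,z)\in\R^{d-1}\times\R^\nu$, with dual variables $(\xi,\eta)$. Define
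\[
\varpi(X)=\frac{(2y,\ |X|^2-1)}{1+|X|^2}\in\overline\Omega .
\]
This is inverse stereographic projection onto the sphere $S^N$, followed by deletion of $\nu$ coordinates. It pushes $\br X^{-2N}dX$ forward to a multiple of $(1-|x|^2)^{\nu/2-1}dx$, which has bounded density. As a function of $(y,|z|)$, it is a diffeomorphism from $\R^{d-1}\times(0,\infty)$ to $\Omega$.

For a Schwartz function $\Psi$ on $\R^N$, put
\[
[g,\Psi]=\int\br X^{2k}g(\varpi(X))\Psi(X)\,dX,\qquad \|\Psi\|_{r,*}=\|\br X^{2k+2N}\Psi\|_r .
\]
With $p'$ the conjugate exponent, H\"older's inequality gives
\begin{equation}\label{eq:holder}
|[g,\Psi]|\lesssim\|g\|_{L_p(\Omega)}\min\{\|\Psi\|_{p',*},\ \|\Psi\|_{2,*}\}.
\end{equation}

Our test functions $\Psi$ will come from functions of $\zeta=(t,r)\in\R^{d-1}\times\R$, with dual variables $(\xi,\omega)$. Let
\[
\Gamma_0=\big\{(\xi,\omega):\ \tfrac12\le\xi_1\le\tfrac32,\ \ |\xi_j|\le\tfrac12\ (j\ge2),\ \ \omega>0,\ \ 1\le\omega^2-|\xi|^2\le4\big\}.
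\]
Fix $\epsilon_0>0$ so that $\Gamma=\Gamma_0+[-\epsilon_0,\epsilon_0]^d$ lies in the open cone $\omega>|\xi|$. On this cone put $A(\xi,\omega)=\omega^{N+2k-1}(\omega^2-|\xi|^2)^{1-\nu/2}$. For a Schwartz function $\varphi$ with spectrum in $m\Gamma$, define a Schwartz function $S\varphi$ on $\R^N$ by
\[
\widehat{S\varphi}(\xi,\eta)=A(\xi/m,\omega/m)\,\hat\varphi(\xi,\omega),\qquad \omega=|(\xi,\eta)|.
\]
For fixed $\xi$, polar coordinates in $\eta$ replace $d\eta$ by a constant multiple of
\begin{equation}\label{eq:jac}
\omega(\omega^2-|\xi|^2)^{\nu/2-1}d\omega .
\end{equation}

\begin{lemma}\label{lem:S}
There is $L_1=L_1(d,k)$ such that
\[
\|S\varphi\|_{1,*}\lesssim m^{(N-1)/2}\|\br\zeta^{L_1}\varphi\|_1,\qquad
\|S\varphi\|_{2,*}\lesssim m^{(\nu-1)/2}\|\br\zeta^{L_1}\varphi\|_2 .
\]
\end{lemma}
\begin{proof}
We have $S\varphi(X)=\int\varphi(t,r)H_r(X-(t,0))\,dt\,dr$, where
\[
\hat H_r(\Xi)=a(\Xi/m)\chi(|\Xi|/m)e^{-ir|\Xi|}
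\]
for suitable fixed $a\in C_c^\infty(\R^N)$ and $\chi\in C_c^\infty(0,\infty)$. The factor $a(\Xi/m)$ is convolution with a function of bounded norm $\|\cdot\|_{1,*}$. Integrating \eqref{eq:wave} therefore gives $\|H_r\|_{1,*}\lesssim m^{(N-1)/2}\br r^{C}$. This proves the first estimate.

On the support of $\widehat{S\varphi}$, all derivatives of $\omega=|(\xi,\eta)|$ of positive order are bounded. So are $A(\xi/m,\omega/m)$ and its derivatives. The density in \eqref{eq:jac} is $O(m^{\nu-1})$ there. The second estimate follows from the chain rule and Plancherel's theorem.
\end{proof}

Call a network \emph{generic} if each of its neurons $\sigma(w\cdot x+b)$ has $w_d+b\ne0$. Generic networks are uniformly dense in $\Sigma_n$, so it is enough to prove lower bounds for them.

\begin{lemma}\label{lem:peak}
For each generic $g\in\Sigma_n$ there is a trigonometric polynomial $Q$ on $\R^d$ with
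\[
0\le Q\le1,\qquad \int\br\zeta^{-d-1}Q(\zeta)\,d\zeta\lesssim n/m^d,
\]
and with the following property. If $\varphi$ is Schwartz with spectrum in $m\Gamma_0$, then $\varphi Q$ has spectrum in $m\Gamma$ and $[g,S\varphi]=[g,S(\varphi Q)]$.
\end{lemma}
\begin{proof}
For one neuron,
\[
\br X^{2k}\sigma(w\cdot\varpi(X)+b)=\sigma\big((w_d+b)|X|^2+2w'\cdot y+b-w_d\big),
\]
where $w=(w',w_d)$. Complete the square, and use $\sigma(u)=u^k-(-1)^k\sigma(-u)$. The result is a polynomial plus a multiple of
\[
B_{t,r}(X)=\big(r^2-|X-(t,0)|^2\big)_+^k
\]
for some $t\in\R^{d-1}$ and $r>0$.

Let $\phi$ be Schwartz with spectrum in $m\Gamma$. Then $S\phi$ is orthogonal to polynomials, because its spectrum avoids the origin. The Fourier transform of $B_{0,1}$ is a multiple of $\omega^{-N/2-k}J_{N/2+k}(\omega)$. As $N$ is odd, this Bessel function is elementary, and
\[
\hat B_{t,r}(\xi,\eta)=e^{-it\cdot\xi}\,\omega^{-N-2k}\big(P_+(r\omega)e^{ir\omega}+P_-(r\omega)e^{-ir\omega}\big)
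\]
for polynomials $P_\pm$ of degree $D=(N-1)/2+k$. By \eqref{eq:jac} and the choice of $A$, the integral $\int B_{t,r}S\phi$ is a multiple of
\[
\int e^{it\cdot\xi}\big(P_+(r\omega)e^{ir\omega}+P_-(r\omega)e^{-ir\omega}\big)\hat\phi(\xi,\omega)\,d\xi\,d\omega .
\]
This is a linear combination of the values $(\partial_r^j\phi)(t,\pm r)$ for $j\le D$. Hence there are at most $2n$ points $\zeta_i$ such that $[g,S\phi]=0$ whenever $\partial_r^j\phi(\zeta_i)=0$ for all $i$ and all $j\le D$.

Put $M=\lceil\epsilon_0m\rceil$, and consider the unit vectors
\[
e(\zeta)=M^{-d/2}\big(e^{il\cdot\zeta}\big)_{l\in\{0,\dots,M-1\}^d}.
\]
Let $\Pi$ be the orthogonal projection onto the span of the vectors $\partial_r^je(\zeta_i)$ with $j\le D$, and set $Q=|\Pi e|^2$. Then $0\le Q\le1$, and the frequencies of $Q$ lie in $[-\epsilon_0m,\epsilon_0m]^d$. The function $Q$ is $2\pi$-periodic in each variable, with mean $\operatorname{tr}\Pi/M^d\lesssim n/m^d$. This gives the integral bound. Finally, $1-Q=|(1-\Pi)e|^2$ vanishes at each $\zeta_i$ together with its first $D$ derivatives in $r$. Take $\phi=\varphi(1-Q)$.
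\end{proof}

We now define the needles. Fix a Schwartz function $\theta$ on $\R$ with spectrum in $[-\frac12,\frac12]$ and $\theta(0)\ne0$, and a non-zero $\chi\in C_c^\infty(1,2)$. Choose a length $\ell\in[1/m,1]$ and a position $c=(c_2,\dots,c_d)\in[0,1]^{d-2}\times[1,2]$. Put
\[
\Psi_c(y,z)=e^{imy_1}\theta(y_1/\ell)\prod_{j=2}^{d-1}\theta(m(y_j-c_j))\ \kappa(z),
\]
where $\hat\kappa(\eta)=m^{-(\nu+1)/2}\chi(|\eta|/m)e^{-ic_d|\eta|}$. Write $v=\ell m^{1-d}$.

By Plancherel's theorem $\|\kappa\|_2^2\asymp1/m$, and by \eqref{eq:wave} we have $|\kappa(z)|\lesssim\br{m(|z|-c_d)}^{-L}$. The same pointwise bound holds for $m^{-|\mu|}\partial^\mu\kappa$, which is the convolution of $\kappa$ with a Schwartz function at scale $1/m$. Therefore
\begin{equation}\label{eq:envelope}
|\partial^\mu\Psi_c|\lesssim m^{|\mu|}\br{y_1/\ell}^{-L}\prod_{j=2}^{d-1}\br{m(y_j-c_j)}^{-L}\ \br{m(|z|-c_d)}^{-L}.
\end{equation}
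Fix a non-negative $\chi_0\in C_c^\infty(\R^{d-1}\times(0,\infty))$ equal to $1$ on $[-2,2]^{d-1}\times[\frac12,3]$. For $m$ larger than a constant, which we assume in the rest of this section,
\begin{equation}\label{eq:mass}
\int\chi_0(y,|z|)|\Psi_c|^2\,dX\gtrsim v .
\end{equation}

\begin{lemma}\label{lem:flat}
We have $\Psi_c=S\varphi_c$, where $\varphi_c$ has spectrum in $m\Gamma_0$ and
\[
|\varphi_c(\zeta)|\lesssim m^{-(N-1)/2}\br\zeta^{-L},
\]
uniformly in $\ell$ and $c$.
\end{lemma}
\begin{proof}
Put $\xi''=(\xi_2,\dots,\xi_{d-1})$, and define $c''$ likewise. Dividing $\hat\Psi_c$ by $A$ gives
\[
\hat\varphi_c(\xi,\omega)=m^{2-d-(\nu+1)/2}\ \ell\hat\theta(\ell(\xi_1-m))\ a(\xi/m,\omega/m)\ e^{-ic''\cdot\xi''-ic_d\sqrt{\omega^2-|\xi|^2}},
\]
where $a$ is a fixed smooth function with compact support in the open cone.

Fix $\xi_1$ and rescale by $m$. The graph of $\lambda=\sqrt{\omega^2-|\xi|^2}$ over the $d-1$ variables $(\xi'',\omega)$ then lies on the hyperboloid $\omega^2-|\xi''|^2-\lambda^2=\xi_1^2$, with $\xi_1\in[\frac12,\frac32]$. This hyperboloid has non-zero Gaussian curvature, so \eqref{eq:phase} applies. Thus, in the inverse Fourier transform, integration over $(\xi'',\omega)$ contributes $O(m^{(d-1)/2})$. Integration over $\xi_1$ contributes $O(1)$. The total power of $m$ is $(2-d-\nu)/2=-(N-1)/2$.

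Since $\ell\le1$, each derivative of $\hat\varphi_c$ is a sum of terms of the same form, with uniformly smooth amplitudes and bounded coefficients. This gives the decay in $\zeta$.
\end{proof}

\begin{lemma}\label{lem:needle}
Let $1\le K\le m$ and $v=K/m^d$. There is a real function $f$ with $\|f\|_{B^s_{q,1}}\lesssim m^sv^{1/q}$ and with the following property, for a constant $\epsilon>0$. If $\dist_p(f,\Sigma_n)<\epsilon v^{1/p}$, then
\[
n\gtrsim\max\big\{K^{2-2/p}m^{2d/p-1},\ Km^{(d-1)/(p-1)}\big\}.
\]
\end{lemma}
\begin{proof}
Take $\ell=K/m$ and any $c$. Define $f$ on $\Omega$ by $f\circ\varpi=\chi_0\overline{\Psi_c}$. By \eqref{eq:mass} we have $|[f,\Psi_c]|\gtrsim v$. We replace $f$ by its real or imaginary part, keeping this inequality. By \eqref{eq:envelope}, $f$ has the stated Besov norm, $\|f\|_p\lesssim v^{1/p}$, and $\|\Psi_c\|_{p',*}\lesssim v^{1/p'}$.

Suppose a generic $g\in\Sigma_n$ has $\|f-g\|_p<\epsilon v^{1/p}$. Then $\|g\|_p\lesssim v^{1/p}$, and for small $\epsilon$, \eqref{eq:holder} gives $|[g,\Psi_c]|\gtrsim v$.

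Let $R=S(\varphi_cQ)$, with $Q$ from Lemma \ref{lem:peak}, so that $[g,\Psi_c]=[g,R]$. Lemmas \ref{lem:S} and \ref{lem:flat} and the inequality $Q^2\le Q$ give
\[
\|R\|_{1,*}\lesssim m^{1-d}(n/m),\qquad\|R\|_{2,*}\lesssim m^{1-d}(n/m)^{1/2}.
\]
By H\"older's inequality, $\|R\|_{p',*}\lesssim m^{1-d}(n/m)^{1/p'}$. Now \eqref{eq:holder} yields
\[
v^{1/p'}\lesssim m^{1-d}\min\big\{(n/m)^{1/2},\ (n/m)^{1/p'}\big\},
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:many}
There is a real function $f$ with $\|f\|_{B^s_{\infty,1}}\lesssim m^s$ such that $\dist_2(f,\Sigma_n)<\epsilon$ implies $n\gtrsim m^d$, for a constant $\epsilon>0$.
\end{lemma}
\begin{proof}
Take $\ell=1$, and let $c$ range over a grid of spacing $1/m$, with about $m^{d-1}$ points. With independent random signs, put $\Psi=\sum_c\pm\Psi_c$ and $\varphi=\sum_c\pm\varphi_c$. By \eqref{eq:envelope}, $|\partial^\mu\Psi|\lesssim m^{|\mu|}\br X^{-L}$ for every choice of signs.

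The random variable $\int\chi_0|\Psi|^2$ is thus bounded, and its mean is $\gtrsim1$ by \eqref{eq:mass}. So it is $\gtrsim1$ with probability bounded away from zero. By Khintchine's and Markov's inequalities and Lemma \ref{lem:flat}, we can choose signs for which also
\[
\|\br\zeta^{L_1+d+1}\varphi\|_4\lesssim m^{(d-1)/2-(N-1)/2}=m^{-(\nu-1)/2}.
\]
Define $f$ from $\Psi$ as in the previous proof. If a generic $g\in\Sigma_n$ has $\|f-g\|_2<\epsilon$, then as before
\[
1\lesssim|[g,S(\varphi Q)]|\lesssim m^{(\nu-1)/2}\|\br\zeta^{L_1}\varphi Q\|_2\lesssim\|\br\zeta^{-d-1}Q\|_4\lesssim(n/m^d)^{1/4}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
We have $E_n\gtrsim n^{-\alpha}$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:smooth} gives $E_n\gtrsim n^{-k-1}$. Lemma \ref{lem:many}, with $m^d=Cn$ and $C$ large, gives $E_n\gtrsim n^{-s/d}$. If $q>p$ this finishes the proof, because then $\tau=\delta=0$, and $\beta_0,\beta_1\le d$.

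Let $q\le p$. Whenever its inequality for $n$ fails, Lemma \ref{lem:needle} gives $E_n\gtrsim m^{-s}(m^d/K)^\delta$. The choice $K=m$ and $m^{\beta_1}=Cn$ gives the third term of \eqref{eq:alpha}. For $p<\infty$, the choice $K=1$ and $m^{\beta_0}=Cn$ gives the fourth. Finally, for $q<2$ the second term is the value of the third at $p=2$, and the $L_p$ error dominates the $L_2$ error.
\end{proof}

\section{Low frequencies}\label{sec:low}

We turn to upper bounds, and treat one frequency at a time. Fix a real even Schwartz function $\psi$ on $\R^d$ whose spectrum is a compact subset of $\{\xi_d\ne0\}$, and put $\psi_m(x)=m^d\psi(mx)$. We approximate $\psi_m*h$, where $h$ is real and supported in $2\Omega$. \emph{When $p=\infty$, the bounds in Lemmas \ref{lem:low}, \ref{lem:high} and \ref{lem:level} carry an additional factor $\log(2+mn)$}, which comes from Lemma \ref{lem:sample}.

For $t\in\R^{d-1}$ and $x=(x',x_d)$, write $t[x]=x_d+t\cdot x'$. Let $\mathcal A$ be the class of functions
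\[
\Phi(t,b)=\int a(t,\omega)e^{i\omega b}d\omega,\qquad a\in C_c^\infty\big(\R^{d-1}\times(\R\setminus\{0\})\big).
\]
For $\Phi\in\mathcal A$, put
\[
R_\Phi h(t,b)=\int h(y)\,m^d\Phi\big(t,m(b-t[y])\big)\,dy .
\]
The substitution $\xi=\omega(t,1)$ in the Fourier inversion formula gives $\psi(x)=\int\Phi_0(t,t[x])\,dt$ for a real $\Phi_0\in\mathcal A$. Hence
\begin{equation}\label{eq:ridge}
\psi_m*h(x)=\int F(t,t[x])\,dt,\qquad F=R_{\Phi_0}h .
\end{equation}
From now on $r$ denotes an exponent in $[1,2]$, and $\tau_r=1/r-1/2$.

\begin{lemma}\label{lem:radon}
For $\Phi\in\mathcal A$ we have $\|R_\Phi h\|_r\lesssim m^{(d-1)/r}\|h\|_r$.
\end{lemma}
\begin{proof}
For $r=1$, integrate the kernel. The Fourier transform of $R_\Phi h$ in $b$ is $2\pi m^{d-1}a(t,\omega/m)\hat h(\omega t,\omega)$. Since $|\omega|\asymp m$ on its support, the case $r=2$ follows from Plancherel's theorem and the same substitution. Now apply the Riesz--Thorin theorem.
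\end{proof}

\begin{lemma}\label{lem:low}
There is a constant $C$ such that, for $n\ge m^d$,
\[
\dist_p(\psi_m*h,\Sigma_{Cn})\lesssim m^{(d-1)\tau_r}(m^d/n)^{k+1}\|h\|_r .
\]
\end{lemma}
\begin{proof}
Assume $\|h\|_r=1$. We first pass to finitely many directions. Let $\epsilon=1/(C_0m)$ and $\mathcal T=t_0+\epsilon\Z^{d-1}$. By Poisson summation,
\[
\epsilon^{d-1}\sum_{t\in\mathcal T}m^d\Phi_0(t,m\,t[x])-\psi_m(x)
\]
is a sum over $j\in\Z^{d-1}\setminus\{0\}$ of unimodular multiples of
\[
m^d\iint a_0(t,\omega)e^{im\omega x_d}e^{imt\cdot(\omega x'-2\pi C_0j)}\,dt\,d\omega ,
\]
where $a_0$ is the amplitude of $\Phi_0$. If $C_0$ is large and $|x|\le4$, then $|\omega x'-2\pi C_0j|\ge|j|$ on the support of $a_0$. Integration by parts in $t$ bounds this term, and each of its derivatives in $x$, by $O((m|j|)^{-L})$. Therefore
\[
f_1(x)=\epsilon^{d-1}\sum_{t\in\mathcal T}F(t,t[x])
\]
differs from $\psi_m*h$ by a function of bounded norm in $C^{L_0}(\frac32\Omega)$. Lemma \ref{lem:smooth} approximates the difference with error $O(n^{-k-1})$.

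The sum defining $f_1$ has at most $M\asymp m^{d-1}$ non-zero terms. For these terms and $x\in\Omega$, the values $t[x]$ lie in a fixed interval $I$. Apply Lemma \ref{lem:radon} to $\partial_b^{k+1}\Phi_0$ and average over $t_0$. This lets us choose $t_0$ so that the signed measures
\[
d\mu_t=\frac{\epsilon^{d-1}}{k!}\partial_b^{k+1}F(t,b)\,db\quad\text{on }I
\]
have total variations summing to some $W\lesssim m^{k+1+(d-1)/r}$. By Taylor's formula,
\[
f_1(x)=P(x)+\sum_t\int_I\sigma(t[x]-b)\,d\mu_t(b).
\]
Here $P$ is a polynomial of degree at most $k$, which on $\Omega$ is a network of bounded width.

For each $t$, cut $I$ into intervals $J$ of length $O(M/n)$ with $|\mu_t|(J)\le W/n$. Since $M\lesssim n$, this takes $O(n)$ intervals in total. On each $J$, interpolate $b\mapsto\sigma(u-b)$ by a polynomial of degree $k$ at $k+1$ equally spaced nodes, and call the remainder $e_J(u,b)$. The integral of the interpolant against $\mu_t$ uses $k+1$ neurons. The remainder vanishes for $u\notin J$. It is $O((M/n)^k)$, and its Lipschitz constant in $u$ is $O((M/n)^{k-1})$.

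Independently for each pair $(t,J)$, draw $b\in J$ with law proportional to $|\mu_t|$, and put
\[
Y_{t,J}(x)=\pm|\mu_t|(J)\,e_J(t[x],b),
\]
with the sign of the density of $\mu_t$ at $b$. This uses $k+2$ neurons, and its mean is the integral of the remainder. It is bounded by some $w\asymp(W/n)(M/n)^k$. At each $x$, only $O(M)$ of these functions can be non-zero. Lemma \ref{lem:sample} gives an error
\[
O(M^{1/2}w)=O\big(m^{(d-1)\tau_r}(m^d/n)^{k+1}\big).\qedhere
\]
\end{proof}

\section{High frequencies}

When $n<m^d$ we sample thin slabs instead. Let $B\ge0$ be an even B-spline of degree $k$ with $\int B=1$. It is a linear combination of $k+2$ translates of $\sigma$. Choose its support so short that $\hat B(\omega)\neq0$ on the support of $a_0$. Then $\Phi_0(t,\cdot)=\Phi_1(t,\cdot)*B$ for a real $\Phi_1\in\mathcal A$. For $x\in\Omega$, \eqref{eq:ridge} becomes
\begin{equation}\label{eq:slabs}
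\psi_m*h(x)=\int_ZG(t,b)\,mB\big(m(t[x]-b)\big)\,dt\,db,\qquad G=R_{\Phi_1}h,
\end{equation}
where $Z\subset\R^d$ is a fixed box. The variance of our sampling will be controlled by
\[
\rho(x)=\int_Z|G(t,b)|\,mB\big(m(t[x]-b)\big)\,dt\,db .
\]

\begin{lemma}\label{lem:rho}
We have $\|\rho\|_{L_{dr,\infty}(\Omega)}\lesssim m^{(d-1)/r}\|h\|_r$.
\end{lemma}
\begin{proof}
For $x\ne0$,
\[
\int_{|t|\le C}\br{m\,t[x]}^{-2}dt\lesssim\frac1{m|x|}.
\]
Indeed, if $|x'|\ge c|x|$ we integrate first in the direction of $x'$. Otherwise, for small $c$, we have $|t[x]|\gtrsim|x|$ throughout. Hence $\rho\lesssim m^{d-1}|h|*|x|^{-1}$, which proves the case $r=1$.

For $r=2$, write $\rho(x)=\int_{|t|\le C}H(t,t[x])\,dt$ with $\|H\|_2\le\|G\|_2$. For a test function $\phi$, we have $\int\rho\phi=\int H\phi^\flat$, where $\phi^\flat(t,b)=\int\phi(x',b-t\cdot x')\,dx'$. By Plancherel's theorem and the Hardy--Littlewood--Sobolev inequality,
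\[
\int_{|t|\le C}\int|\phi^\flat|^2\,db\,dt\lesssim\int|\hat\phi(\xi)|^2|\xi|^{1-d}d\xi\lesssim\|\phi\|_{2d/(2d-1)}^2 .
\]
Thus $\|\rho\|_{2d}\lesssim\|G\|_2\lesssim m^{(d-1)/2}\|h\|_2$. The map $h\mapsto\rho$ is sublinear, so the Marcinkiewicz interpolation theorem gives the remaining cases.
\end{proof}

Independent sampling is inaccurate at points lying in very many slabs. To handle these points we stratify, using polynomial partitioning.

\begin{lemma}\label{lem:cells}
Let $H\ge0$ be integrable on $\R^d$. Up to a null set, $\R^d$ is a disjoint union of $O(n)$ connected open cells, each of $H$-mass $O(\|H\|_1/n)$, such that every hyperplane meets $O(n^{1-1/d})$ cells.
\end{lemma}
\begin{proof}
By \cite[Theorem 1.4]{Gut16}, there is a non-zero polynomial of degree $O(n^{1/d})$ such that each component of the complement of its zero set has the stated mass. For a polynomial of degree $D\ge1$ on $\R^j$, this complement has $O(D^j)$ components \cite{War68}. Apply this bound on $\R^d$ and on the hyperplane.
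\end{proof}

\begin{lemma}\label{lem:high}
Let $1\le n\le m^d$ and $T=m/n^{1/d}$. Let $\gamma\ge0$, and suppose that $\gamma>\tau_r-d/p$ or $\tau_r=0$. Put $A_r=m^{(d-1)/r}\|h\|_r$. Then, for a constant $C$,
\begin{equation}\label{eq:high}
\dist_p(\psi_m*h,\Sigma_{Cn})\lesssim(m/n)^{1/2}\,T^\gamma A_r+(m/n)^{1-1/p}\min\{A_1,A_r\}.
\end{equation}
\end{lemma}
\begin{proof}
Assume $A_r=1$. By Lemma \ref{lem:radon}, on $Z$ we have $\|G\|_r\lesssim1$ and $\|G\|_1\lesssim\min\{A_1,A_r\}$. Put $\Lambda=T^{1/r}\ge1$. Split $G=G_0+G_1$, where $G_0$ is the restriction of $G$ to $\{|G|\le\Lambda\}$. We treat the two parts of \eqref{eq:slabs} separately, omitting any which vanishes.

For $G_0$, draw $n$ independent points $(t,b)$ from the density
\[
\lambda=\frac12\Big(\frac{|G_0|^r}{\|G_0\|_r^r}+\frac{|G_0|}{\|G_0\|_1}\Big).
\]
To each point attach the function $mB(m(t[x]-b))$, with coefficient $G_0/(n\lambda)$ evaluated at that point. The sum has the required mean. Since $G_0^2/\lambda\lesssim|G_0|^{2-r}$, its variance at $x$ is
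\[
\lesssim\frac mn\int_Z|G_0|^{2-r}\,mB\big(m(t[x]-b)\big)\,dt\,db\ \lesssim\ \frac mn\min\{\Lambda,\rho(x)\}^{2-r}.
\]
The last step is Jensen's inequality for a measure of bounded mass.

For $G_1$ we have $\|G_1\|_1\lesssim\Lambda^{1-r}$. By treating its positive and negative parts separately, we may assume $G_1\ge0$. Apply Lemma \ref{lem:cells} to $G_1$. In each cell, independently, draw one point with density proportional to $G_1$. Attach the same function as before, with the mass of the cell as coefficient. The sum again has the required mean. Bounding variances by second moments shows that its variance at $x$ is $O((m/n)\Lambda^{1-r}\rho(x))$.

There is a second bound for this variance. We have
\[
B\big(m(t[x]-b)\big)=\int B'(u)\,\mathbf 1\{b<t[x]-u/m\}\,du .
\]
By the Cauchy--Schwarz inequality, the variance of the left side on a cell is at most a constant times the integral of $|B'(u)|$ against the variance of the indicator. For fixed $x$ and $u$, the indicator is that of a half-space in $(t,b)$, so it is constant on all but $O(n^{1-1/d})$ cells. The total variance is therefore
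\[
\lesssim(m\Lambda^{1-r}/n)^2\,n^{1-1/d}=(m/n)\Lambda^{2-r}.
\]
Together the two bounds give
\[
\frac mn\Lambda^{1-r}\min\{\Lambda,\rho\}\le\frac mn\min\{\Lambda,\rho\}^{2-r},
\]
just as for $G_0$.

We now apply Lemma \ref{lem:sample}. Note that $(2-r)/2=r\tau_r$, and that $|\{\rho>u\}|\lesssim u^{-dr}$ by Lemma \ref{lem:rho}. Hence $\|\min\{\Lambda,\rho\}^{r\tau_r}\|_p$ is bounded if $\tau_r<d/p$ or $\tau_r=0$. Otherwise it is $O(T^{\tau_r-d/p+\epsilon})$ for every $\epsilon>0$. This gives the first term of \eqref{eq:high}. Each of the $O(n)$ sampled functions is $O(m\|G\|_1/n)$, and is supported on a slab meeting $\Omega$ in volume $O(1/m)$. This gives the second term.
\end{proof}

\section{Combining the frequencies}

If $q>p$, replacing $q$ by $p$ enlarges the class, up to a constant, and does not change $\alpha$. So we assume $q\le p$.

\begin{lemma}\label{lem:level}
For every $s>d\delta$, and all $m\ge1$ and $n\ge0$,
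\[
\dist_p(\psi_m*h,\Sigma_n)\lesssim m^s(n+1)^{-\alpha(s)}\|h\|_q .
\]
\end{lemma}
\begin{proof}
Assume $\|h\|_q=1$. Young's inequality gives
\begin{equation}\label{eq:young}
\|\psi_m*h\|_p\lesssim m^{d\delta}.
\end{equation}
This covers bounded $n$, so it suffices to obtain error $O(m^sn^{-\alpha})$ with $O(n)$ neurons. For $n\ge m^d$, this follows from Lemma \ref{lem:low} with $r=\min(q,2)$, because $\alpha\le k+1$ and $(d-1)\tau+d\alpha\le s$.

Let $n<m^d$. If $n^\alpha\le m^{s-d\delta}$, then \eqref{eq:young} suffices. This always happens when $\delta=0$, since $\alpha\le s/d$. Otherwise define $K\in(1,m^d]$ by
\[
n^\alpha=m^{s-d\delta}K^\delta,
\]
and put $v=K/m^d$. The error we are aiming for is $m^sn^{-\alpha}=v^{-\delta}$. The part of $h$ on which $|h|\le v^{-1/q}$ has $L_p$ norm at most $v^{-\delta}$, so we discard it. What remains is supported on a set of measure at most $v$, and hence
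\[
\|h\|_r\le v^{1/r-1/q}\qquad(r\le q).
\]
We apply Lemma \ref{lem:high}, and check that both terms of \eqref{eq:high} are at most $v^{-\delta}$.

\emph{The second term.} If $K\le m$, then $n^\alpha=(m/K)^{s-d\delta}K^{s-(d-1)\delta}$, and \eqref{eq:alpha} gives
\begin{equation}\label{eq:small}
n\ge(m/K)^{\beta_0}K^{\beta_1}.
\end{equation}
As $\beta_0\ge\frac{d-1}{p-1}$ and $\beta_1\ge1+\frac{d-1}{p-1}$, we get $n\ge Km^{(d-1)/(p-1)}$. This is exactly the inequality $(m/n)^{1-1/p}m^{d-1}v^{1-1/q}\le v^{-\delta}$. If $K>m$, then $n^\alpha\ge m^{s-(d-1)\delta}$, so
\begin{equation}\label{eq:large}
n\ge m^{\beta_1}\ge m,
\end{equation}
and the second term is at most the first.

\emph{The first term.} When $\gamma=0$ and $r\le q$, this term is at most $v^{-\delta}$ provided that
\begin{equation}\label{eq:need}
n\ge(m/K)^{2(d/p-\tau_r)}K^{\beta_1}.
\end{equation}
Put $s_*=\frac12+\frac{d-1}q$. For $q<2$ we have the identities
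\begin{gather*}
s-s_*=(s-d\delta)+\tau-\frac dp,\\
\frac{s-(d-1)\tau}d=\frac12+\frac{s-s_*}d,\qquad
\frac{s-(d-1)\delta}{\beta_1}=\frac12+\frac{s-s_*}{\beta_1}.
\end{gather*}

Suppose first that $q<2$ and $s>s_*$. Take $r=q$ and $\gamma=s-s_*$, which the first identity permits. By the second identity, the term is at most
\[
m^{s_*}n^{-1/2}T^\gamma=m^sn^{-1/2-(s-s_*)/d}\le m^sn^{-\alpha}.
\]

In all other cases $\tau=0$ or $\tau<d/p$, and we take $\gamma=0$. There are three possibilities.
\begin{enumerate}
\item If $K\le m$, choose $r$ with $\tau_r=\max\{\tau,\ d/p-\beta_0/2\}$. This number lies in $[\tau,\frac12]$, and it is either zero or less than $d/p$. Then \eqref{eq:need} follows from \eqref{eq:small}.

\item If $K>m$ and $q<2$, then $s\le s_*$. Take $r=q$. By \eqref{eq:large} and the third identity, the term is at most
\[
m^{s_*}n^{-1/2}\le m^sn^{(s_*-s)/\beta_1-1/2}\le m^sn^{-\alpha}.
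\]

\item If $K>m$ and $q\ge2$, take $r=2$ and write $K=m^{1+(d-1)u}$ with $u\in[0,1]$. Then $n^\alpha=m^{(1-u)(s-(d-1)\delta)+us}$. By \eqref{eq:alpha},
\[
n\ge m^{(1-u)\beta_1+ud}=m^{2d/p}K^{1-2/p},
\]
which is \eqref{eq:need}.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:upper}
For $n\ge2$ we have $E_n\lesssim n^{-\alpha}(\log n)^{\alpha+2}$. If $p<\infty$ and $s$ is not exceptional, then $E_n\lesssim n^{-\alpha}$.
\end{proposition}
\begin{proof}
Extend $f$ to $\R^d$ with $\|f\|_{B^s_{q,\infty}}\lesssim1$, and let $m$ run over $1,2,4,\dots$. Choose real even Schwartz functions $\psi^{(1)},\dots,\psi^{(d)}$ such that $\psi^{(i)}$ has compact spectrum in $\{\xi_i\ne0\}$, and $\sum_{m,i}\hat\psi^{(i)}(\xi/m)=1$ outside a bounded set.

Let $f_m$ be a Littlewood--Paley piece of $f$ whose multiplier equals $1$ on the spectra of the $\psi^{(i)}_m$, and let $h_m=f_m\mathbf 1_{2\Omega}$. Then $\|h_m\|_q\lesssim m^{-s}$, and
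\[
f=f_0+\sum_m\sum_{i=1}^d\psi^{(i)}_m*h_m .
\]
Here $f_0$ collects the part of $f$ of bounded frequency and the terms $\psi_m^{(i)}*(f_m-h_m)$. By the rapid decay of the $\psi^{(i)}$, it has bounded norm in $C^{L_0}(\frac32\Omega)$. Lemma \ref{lem:smooth} approximates it with error $O(n^{-k-1})$ using half of the neurons. After permuting coordinates, Lemma \ref{lem:level} applies to each of the other terms.

By \eqref{eq:young}, the terms with $m>n^{\alpha/(s-d\delta)}$ contribute $O(n^{-\alpha})$ in total. Share the remaining neurons equally among the other $O(\log n)$ terms. This gives the first bound, including the additional logarithm for $p=\infty$.

Now let $p<\infty$, and suppose $\alpha(\cdot)$ is affine on $[s-\eta,s+\eta]$, where $s-\eta>d\delta$. Let $\beta\ge0$ be its slope there. Put
\[
\Delta_m=\max\{m/n^\beta,\ n^\beta/m\},\qquad n_m=\lfloor cn\Delta_m^{-\epsilon}\rfloor,
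\]
where $0<\epsilon<\eta/(\alpha+\beta\eta)$. For small $c$ we have $d\sum_mn_m\le n/2$. Give $n_m$ neurons to each term of frequency $m$. Apply Lemma \ref{lem:level} with $s-\eta$ when $m\ge n^\beta$, and with $s+\eta$ otherwise. In both cases the error is
\[
\lesssim m^{\mp\eta}(n_m+1)^{-\alpha\pm\beta\eta}\lesssim n^{-\alpha}\Delta_m^{-\eta+\epsilon(\alpha+\beta\eta)}.
\]
These errors form two convergent geometric series, with sum $O(n^{-\alpha})$.
\end{proof}

\end{document}
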